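# Signal Structure and the Comparative Statics of Naive Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasaratha and He (2020) show that naive agents with Gaussian signals are more likely to herd on the wrong state when their weighted network is denser or more integrated. We ask how far these conclusions extend to other signals. Suppose each agent's signal is binary and matches the state with probability $p\in(1/2,1)$. Then the probability of mislearning is continuous in the common link weight $q$, but it is monotone on no subinterval of $((1-p)/p,\,1)$. The same is true for every symmetric finite signal whose strongest correct realization has probability $p>1/2$. In sufficiently dense two-group networks, the effect of homophily is likewise nowhere monotone. We find the exact Hölder exponent of the reversals near almost every $q$ in this range, and show that $(1-p)/p$ is the threshold at which the exponent falls below one. In the other direction, both comparative statics hold for all symmetric signals whose log-likelihood ratio has a positive log-concave density.

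## 1 Introduction

Suppose consumers form opinions about a new product one after another, and each treats earlier opinions as independent evidence. The first consumers' information is then counted many times, and the market may become convinced of something false. A platform that controls how much attention consumers pay to each other would like to know how this risk responds to its choices. Does a little less attention always help? Does it help to shift attention toward a consumer's own community?

Dasaratha and He (2020) answer yes to both questions when private signals are Gaussian. If signals have mean $\pm1$ and variance $\sigma^2$, and every agent puts weight $q$ on every predecessor, society mislearns with probability
$$\Phi\Big(-\frac1\sigma\sqrt{\frac{q+2}{q}}\Big),$$
which increases in $q$. In a society with two groups, moving weight from within-group links to between-group links also raises this probability. The explanation is that both changes concentrate influence on early movers. Since influence depends only on the network, one might expect the conclusions to hold for any signal distribution.

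We show that they fail for the symmetric binary signal of Bikhchandani, Hirshleifer, and Welch (1992), and that the failure is not confined to special networks. If the signal is correct with probability $p$, then *every* interval of link weights above $(1-p)/p$ contains a pair of networks on which the denser one learns better, and another pair on which it learns worse. When $p=0.8$, for instance, this covers all link weights between $1/4$ and $1$. The result extends to symmetric finite signals whose strongest correct realization has probability $p>1/2$. For such signals, the effect of homophily is also nowhere monotone once the network is dense enough.

We also measure the reversals. Near almost every $q>(1-p)/p$, the critical Hölder exponent of the mislearning probability is
$$\alpha(q)=\frac{\ln(1/p)}{\ln(1+q)}<1,$$
for decreases as well as for increases. Near almost every $q$ below the threshold, the mislearning probability is Hölder continuous with every exponent less than one. On the densest networks, binary signals make the marginal effect of density exactly zero almost everywhere.

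Finally, we identify a class of signals for which the Gaussian conclusions survive. If the signal is symmetric and its log-likelihood ratio has a positive log-concave density, then spreading influence more evenly raises accuracy on any network, and both comparative statics hold strictly. Log-concavity cannot be replaced by smoothness and unbounded beliefs, which allow any finite number of reversals.

### 1.1 Related Literature

#### 1.1.1 Naive Sequential Learning

Eyster and Rabin (2010) introduce this form of naive inference on the complete network. Eyster and Rabin (2014) show that a broad class of related rules can lead to wrong herds. With binary actions, Arieli, Babichenko, and Mueller-Frank (2021) show that naive inference prevents asymptotic learning under every signal distribution. These results concern whether learning fails.

The closest paper is Dasaratha and He (2020), whose model and path-counting calculations we use. They compare the probability of failure across networks, for Gaussian signals. Dasaratha and He (2021) test the density prediction experimentally, again with Gaussian signals. We know of no earlier result on whether these comparative statics hold for other signals.

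#### 1.1.2 Weighted Sums of Independent Variables

With binary signals, the long-run belief is determined by the sign of a random series $\sum\pm\lambda^i$, whose law is a biased Bernoulli convolution. A large literature studies the regularity of such laws at a given $\lambda$ (Erdős, 1939; Solomyak, 1995; Hochman, 2014). Jordan, Shmerkin, and Solomyak (2011) show that they can be multifractal even where they are typically absolutely continuous. Fu (2026) studies the differentiability in $\lambda$ of expectations of Hölder functions.

Our main outside tool is an anti-concentration theorem of Shmerkin (2019). It bounds the probability of the signal realizations whose outcome changes with $\lambda$. Our task is to show that the changes in opposite directions do not cancel.

Our positive result follows Proschan (1965), who shows that equalizing weights makes an average of symmetric log-concave variables more peaked. We use his strategy of pairwise transfers. His theorem does not apply directly, because a log-likelihood ratio is usually not symmetric about its mean.

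## 2 Model

### 2.1 Signals, Networks, and the Updating Rule

The state $\omega\in\{0,1\}$ has a uniform prior. Agents $i=1,2,\dots$ receive private signals that are i.i.d. given $\omega$. Agent $i$'s *log signal* $\tilde s_i$ is the log-likelihood ratio of state 1 to state 0 given her signal. We assume that $\tilde s_i$ is integrable and not identically zero. We also assume throughout that signals are *symmetric*: the law of $\tilde s_i$ in state 0 is the law of $-\tilde s_i$ in state 1. It therefore suffices to study one state, and $\mathbb P$ denotes probability conditional on $\omega=1$.

Agent $i$ reports a belief $a_i\in(0,1)$, with log odds $\tilde a_i$. Given link weights $M_{i,j}\in[0,1]$, agents follow the weighted log-linear rule of Dasaratha and He (2020):
$$\tilde a_i=\tilde s_i+\sum_{j<i}M_{i,j}\tilde a_j .$$
Thus $\tilde a_n=\sum_{i\le n}b_{n,i}\tilde s_i$, where $b_{n,i}$ is the total weight of the paths from $n$ to $i$ and $b_{n,n}=1$. Agent $n$'s *influence vector* is $(b_{n,i})_{i\le n}$, normalized to sum to one.

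*Remark 1.* The rule reflects what agents believe about their predecessors. By Lemma 2 of Dasaratha and He (2020), it arises when each agent thinks that others act on private Gaussian signals alone, and discounts their precision by $M_{i,j}$. We hold this behavior fixed and vary the true signal distribution. Corollary 2 treats signals with full support, under which every observed action could have come from a private signal.

We study two families of networks. In the *$q$-uniform network*, $M_{i,j}=q\in(0,1]$ for all $j<i$. In the *two-groups network*, $M_{i,j}=q_s\in[0,1]$ when $i-j$ is even, and $M_{i,j}=q_d\in(0,1]$ when $i-j$ is odd. *Increasing homophily* means raising $q_s$ and lowering $q_d$ by the same amount.

### 2.2 Mislearning

Society *mislearns* if $a_n\to1-\omega$. For $\lambda\in(0,1)$ and $q\in(0,1]$, define
$$S(\lambda)=\sum_{i\ge0}\lambda^i\tilde s_{i+1},\qquad \xi(q)=\mathbb P\Big[S\Big(\frac1{1+q}\Big)<0\Big].$$

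**Lemma 1.** *On both families of networks, actions converge almost surely to 0 or 1. The probability of mislearning is $\xi(q)$ on the $q$-uniform network. On the two-groups network it is $\xi(Q)$, where*
$$Q=\frac{q_d+\sqrt{q_d^2+4(1+q_s)}}{2}-1\in(0,1].$$
*The function $\xi$ is continuous, and $\partial Q/\partial q_d>\partial Q/\partial q_s>0$.*

This is the calculation behind Propositions 5 and 7 of Dasaratha and He (2020), stated for general signals. In the long run, society holds a weighted vote in which agent $i+1$ has share $(1-\lambda)\lambda^i$, with $\lambda=1/(1+q)$. Both comparative statics reduce to the question of whether $\xi$ is increasing.

## 3 Coarse Signals

**Definition 1.** Signals are *$p$-coarse* if $\tilde s_i$ takes finitely many values and, in state 1, takes the largest of them with probability $p\in(1/2,1)$. For such signals, let
$$q^*=\frac{1-p}{p},\qquad \alpha(q)=\frac{\ln(1/p)}{\ln(1+q)}.$$

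A binary signal that matches the state with probability $p$ is $p$-coarse. Note that $\alpha(q)<1$ exactly when $q>q^*$.

### 3.1 Uniform Weights

A denser network can do better on a given signal realization.

**Example 1.** Suppose signals are binary, agents 2 through 5 have wrong signals, and everyone else has a correct one. The four misinformed agents have combined share $\lambda-\lambda^5$. This equals $130/243>1/2$ when $q=1/2$, and $15/32<1/2$ when $q=1$. So only the sparser society mislearns.

Our main result says that realizations of this kind dominate somewhere in every interval above $q^*$.

**Proposition 1.** *Suppose signals are $p$-coarse. Then $\xi$ is not monotone on any open interval $J\subseteq(q^*,1)$. Moreover, for every $\gamma>\inf_{q\in J}\alpha(q)$, the quotients*
$$\frac{\xi(q')-\xi(q)}{(q'-q)^\gamma},\qquad q<q'\text{ in }J,$$
*are unbounded both above and below.*

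Taking $\gamma=1$ shows that every such interval contains increases in density that reduce mislearning at an arbitrarily high rate.

To see where the threshold comes from, call a signal *exceptional* if it is not the strongest correct one. A run of $n$ unexceptional signals has probability $p^n$, and it determines $S(\lambda)$ up to an error of order $\lambda^n$. Suppose the signals before the run make the vote nearly tied. Then a change in $q$ of order $\lambda^n$ switches the outcome on an event whose probability has order $p^n$. The effect is large relative to the change precisely when $p>\lambda$, that is, when $q>q^*$.

The difficulty is that exponentially many other realizations are also nearly tied, and they may switch in the opposite direction. Shmerkin's theorem lets us discard those with many exceptional signals. It says too little about those with few, and a single one of them could cancel the effect.

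To avoid them, we insert a small number of wrong signals into the run. Each placement moves the tie to a slightly different link weight. The shift that rescues our realization from these wrong signals *hurts* any realization that switches in the opposite direction. For such a realization, the shift and its own exceptional signals therefore enter with the same sign, and they must add up to a given margin. There are few ways to write a given number as a short sum of positive terms from geometric progressions. We show that there are more placements than these sums can cover.

### 3.2 The Size of the Reversals

The exponent in Proposition 1 cannot be improved.

**Proposition 2.** *Suppose signals are $p$-coarse. For almost every $q\in(0,1)$ and every $0<\gamma<\min\{1,\alpha(q)\}$, the function $\xi$ is $\gamma$-Hölder continuous on a neighborhood of $q$.*

So, near almost every $q>q^*$, the critical exponent is $\alpha(q)$ for both increases and decreases of $\xi$. Near almost every $q<q^*$, the quotients in Proposition 1 are locally bounded for each $\gamma<1$. In this sense $q^*$ is the exact threshold for steep reversals.

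Proposition 1 concerns carefully chosen pairs of networks. The Gaussian prediction also fails at a typical dense network.

**Proposition 3.** *Suppose $\tilde s_i$ takes finitely many values, and let $H$ be its Shannon entropy given the state, in natural logarithms. Then $\xi'(q)=0$ for almost every $q$ with $e^H-1<q<1$.*

This range is nonempty for every symmetric binary signal. For $p=0.8$, it contains $(0.65,1)$.

*Remark 2.* The reversals are steep, but we do not claim that they are large in absolute terms. Large changes in density can still be ranked. With binary signals, $\xi(1)=1-p$, while Hoeffding's inequality gives $\xi(q)\le\exp\{-(2p-1)^2(q+2)/(2q)\}$, which vanishes as $q\to0$.

### 3.3 Two Groups

By Lemma 1, the same irregularity appears in the effect of homophily.

**Corollary 1.** *Suppose signals are $p$-coarse, and consider two-groups networks in the region*
$$p\,q_d+p^2(1+q_s)>1.$$
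*Take any nondegenerate segment in this region along which only $q_s$ varies, only $q_d$ varies, or $q_s+q_d$ is constant. The probability of mislearning is not monotone on that segment.*

In particular, arbitrarily close to any network in the interior of this region, some increase in integration strictly improves learning.

## 4 Log-Concave Signals

One might suspect that the reversals require atoms or bounded private beliefs. The next result shows that any finite number of them can occur without either.

**Corollary 2.** *Fix $p\in(1/2,1)$, an open interval $J\subseteq(q^*,1)$, and $n\in\mathbb N$. Give each agent a binary signal of accuracy $p$ and a conditionally independent Gaussian signal with mean $\pm1$ and variance $\sigma^2$. Then $\tilde s_i$ has a smooth, positive density on $\mathbb R$. For all large $\sigma$, the function $\xi$ changes direction at least $n$ times on $J$.*

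A shape restriction does restore monotonicity.

**Definition 2.** Signals are *log-concave* if, in state 1, $\tilde s_i$ has a density that is positive and log-concave on $\mathbb R$.

Gaussian signals are log-concave. So is the standard example of a signal $s\in[0,1]$ with densities $2s$ and $2(1-s)$ in the two states, whose log signal has density $2e^{2x}/(1+e^x)^3$.

Recall that a probability vector $w$ *majorizes* $w'$ if, for every $k$, the $k$ largest entries of $w$ sum to at least as much as those of $w'$. Shorter vectors are padded with zeros.

**Proposition 4.** *Suppose signals are log-concave.*

1. *Consider any two agents, on the same or different weighted networks. If the first agent's influence vector majorizes the second's, then the second agent is at least as likely to favor the true state.*
2. *The function $\xi$ is strictly increasing on $(0,1]$. Hence, on two-groups networks, the probability of mislearning strictly increases in $q_s$ and in $q_d$, and strictly decreases in homophily.*

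For intuition, transfer some influence from one predecessor to a less influential one. Split the agent's log action into a term proportional to the difference between their two log signals and a remainder. The transfer shrinks the first term, which is symmetric noise, and leaves the remainder unchanged. Removing this noise helps if the remainder is more likely to equal $x$ than $-x$, for every $x>0$. The proof shows that log-concavity guarantees this.

## 5 Conclusion

Denser and more integrated networks concentrate influence on early movers under every signal distribution. Whether a given increase in concentration harms learning depends on the signals. It always does for symmetric log-concave signals. For symmetric binary signals, the effect has no constant sign on any interval of link weights above $(1-p)/p$.

We leave two questions open. First, Proposition 2 limits how steep the reversals can be below $q^*$, but it does not show that $\xi$ is monotone on any interval there. Second, our construction of ties that break in either direction uses symmetry, and we have not determined what happens for asymmetric binary signals.

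# Appendix

## A Proofs

### A.1 Proof of Lemma 1

The uniform network is the case $q_s=q_d=q$, in which $Q=q$. On the two-groups network, $b_{n,i}$ depends only on $k=n-i$, so we write it as $b_k$. We have $b_1=q_d$, $b_2=q_s+q_d^2$, and
$$b_k=q_db_{k-1}+(1+q_s)b_{k-2}\qquad(k\ge3).$$
Hence $b_k=c_+\zeta_+^k+c_-\zeta_-^k$ for $k\ge1$, where $\zeta_+=1+Q$ and $\zeta_-=q_d-\zeta_+\in(-\zeta_+,0)$. Also $c_+>0$, because $c_+\zeta_+(\zeta_+-\zeta_-)=b_2-\zeta_-b_1>0$.

Let $\lambda=1/\zeta_+$. The series $S(\lambda)$ converges absolutely almost surely, so dominated convergence gives $\lambda^{n-1}\tilde a_n\to c_+S(\lambda)$.

We next show that $S(\lambda)$ has no atoms. Otherwise, let $\mathcal M$ be the finite set of its heaviest atoms. Write $S(\lambda)=\tilde s_1+\lambda S'$, where $S'$ is a copy of $S(\lambda)$ independent of $\tilde s_1$. Maximality forces $(\mathcal M-\tilde s_1)/\lambda\subseteq\mathcal M$ almost surely. Comparing diameters, $\mathcal M$ is a single point, so $\tilde s_1$ is constant. A constant log-likelihood ratio is zero, a contradiction.

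Thus $\tilde a_n\to\pm\infty$ according to the sign of $S(\lambda)$. Since $S$ is almost surely continuous in $\lambda$, the absence of atoms also makes $\xi$ continuous. Finally, with $\Delta=\sqrt{q_d^2+4(1+q_s)}>2$,
$$\frac{\partial Q}{\partial q_d}=\frac12+\frac{q_d}{2\Delta}>\frac1\Delta=\frac{\partial Q}{\partial q_s}.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

We first fix notation and prove three lemmas.

Let $\bar s$ be the largest value of the log signal. The log signal has the same support in both states, so by symmetry its smallest value is $-\bar s$. Define the *digits*
$$d_i=\frac{\bar s-\tilde s_{i+1}}{2\bar s}\qquad(i\ge0).$$
They are i.i.d. with finite support $\mathcal D\subseteq[0,1]$, where $0,1\in\mathcal D$ and $\mathbb P[d_i=0]=p$. For a digit sequence $d$, put
$$g_d(\lambda)=\frac1{2(1-\lambda)}-\sum_{i\ge0}d_i\lambda^i=\frac{S(\lambda)}{2\bar s},\qquad F(\lambda)=\mathbb P[g_d(\lambda)<0].$$
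Then $\xi(q)=F(1/(1+q))$.

For $r\in(1/2,1)$, let $\mathbb P_r$ be the i.i.d. law under which a digit is zero with probability $r$, and otherwise has the same conditional distribution as under $\mathbb P$. Thus $\mathbb P_p=\mathbb P$.

Call $\lambda$ *separated* if there is $c>0$ such that, for infinitely many $n$, the sums $\sum_{i<n}d_i\lambda^i$ of distinct words in $\mathcal D^n$ differ by at least $c^n$.

**Theorem** (Shmerkin, 2019, Theorem 6.2). *Let $\lambda\in(0,1)$ be separated, and let the $d_i$ be i.i.d. on the finite set $\mathcal D$, with largest atom of mass $r$. For every $0<\gamma<\min\{1,\ln r/\ln\lambda\}$, there is $C$ such that $\sum_i d_i\lambda^i$ lies in any given interval of length $\delta$ with probability at most $C\delta^\gamma$.*

We also use a standard consequence of Jensen's formula.

**Fact.** *If a power series is not identically zero and its nonzero coefficients have modulus in $[c,1]$, then its number of zeros in $0<|x|\le\bar\lambda<1$, counted with multiplicity, is bounded in terms of $c$ and $\bar\lambda$ alone.*

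The first lemma makes Shmerkin's bound uniform on a neighborhood. Its first assertion is known (see Hochman, 2014), and we include the short proof.

**Lemma 2.** *Almost every $\lambda_*\in(1/2,1)$ is separated. If $\lambda_*$ is separated, $r\in(1/2,1)$, and $0<\gamma<\min\{1,\ln r/\ln\lambda_*\}$, then there are a neighborhood $V$ of $\lambda_*$ and a constant $C$ such that*
$$\mathbb P_r\big[|g_d(\lambda)|\le\delta\big]\le C\delta^\gamma\qquad\text{for all }\lambda\in V,\ \delta>0.$$

*Proof.* Fix $1/2<\lambda_1<\lambda_2<1$ and let $B=|\mathcal D|^2$. The nonzero polynomials of degree less than $n$ with coefficients in $\mathcal D-\mathcal D$ have at most $nB^n$ complex roots in total. By the Borel–Cantelli lemma, almost every $\lambda\in(1/2,\lambda_1)$ is at distance at least $(2B)^{-n}$ from all these roots for all large $n$. By the Fact, each polynomial has at most $k$ roots in $0<|x|\le\lambda_2$, with $k$ independent of $n$. Its other roots are at distance at least $\lambda_2-\lambda_1$ from $\lambda$. Factoring the polynomial shows that its modulus at $\lambda$ is at least a positive constant times $(2B)^{-kn}(\lambda_2-\lambda_1)^n$. So $\lambda$ is separated.

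For the second assertion, write
$$T(\lambda)=\sum_i d_i\lambda^i,\qquad T_n(\lambda)=\sum_{i<n}d_i\lambda^i,\qquad \kappa(\lambda,\delta)=\sup_x\mathbb P_r\big[|T(\lambda)-x|\le\delta\big].$$
Fix $L>1+1/(1-\lambda_*)$. Shmerkin's theorem, with an exponent slightly above $\gamma$, gives an $n$ such that $\kappa(\lambda_*,3L\lambda_*^n)<\lambda_*^{n\gamma}$.

Keep this $n$ fixed, and let $\lambda$ be close enough to $\lambda_*$. For $\delta\le\lambda^n$, the event $|T(\lambda)-x|\le\delta$ implies $|T_n(\lambda)-x|\le L\lambda^n$. The latter event depends only on the first $n$ digits, and it implies $|T(\lambda_*)-x|\le3L\lambda_*^n$. Conditioning on these digits gives
$$\kappa(\lambda,\delta)\le\kappa(\lambda_*,3L\lambda_*^n)\,\kappa(\lambda,\delta\lambda^{-n})\le\lambda^{n\gamma}\kappa(\lambda,\delta\lambda^{-n}).$$
By iteration, $\kappa(\lambda,\lambda^{jn})\le\lambda^{jn\gamma}$ for all $j\ge0$. Hence $\kappa(\lambda,\delta)\le2^n\delta^\gamma$ for all $\delta>0$. $\blacksquare$

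The second lemma supplies ties that break in either direction.

**Lemma 3.** *Let $V\subseteq(1/2,1)$ be an open interval, and choose a sign. There are $z\in V$ and a 0–1 sequence $u$ with finitely many ones such that $g_u(z)=0$ and $g_u'(z)$ is nonzero with the chosen sign.*

*Proof.* Take a transcendental $\lambda\in V$. Since $\lambda>1/2$, the sums $\sum d_i\lambda^i$ over 0–1 sequences fill $[0,1/(1-\lambda)]$. So $g_d(\lambda)=0$ for some 0–1 sequence $d$. By transcendence, $d$ has infinitely many zeros and infinitely many ones.

The function $g_d$ is analytic and not identically zero, so it is nonzero at some other point $\lambda'\in V$. Flip one sufficiently late digit, in the direction that makes the value at $\lambda$ opposite in sign to $g_d(\lambda')$. The resulting function has opposite signs at $\lambda$ and $\lambda'$. Replacing every digit $d_i$ by $1-d_i$ negates the function, so we may choose the direction of this sign change. Setting all sufficiently late digits to zero preserves both signs. Call the resulting sequence $u$. It is not identically zero, since $g_u$ takes a negative value.

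The polynomial
$$2(1-x)g_u(x)=1-2(1-x)\sum_iu_ix^i$$
has constant term $\pm1$ and leading coefficient 2, and all its other coefficients are even. Eisenstein's criterion, applied to the reversed polynomial, shows that it is irreducible over $\mathbb Q$. Its roots are therefore simple. Take $z$ to be the smallest root between $\lambda$ and $\lambda'$. $\blacksquare$

The third lemma counts short sums of positive terms.

**Lemma 4.** *Given $L,B\ge1$ and $\ell\in\mathbb N$, there is $K$ with the following property. Let $z\in(0,1)$ satisfy $1/(1-z)\le L$. Consider a list made up of at most $\ell$ finite geometric progressions with ratio $z$, all of whose terms are at least $\eta>0$. For every $x\in\mathbb R$ and $j\ge0$, at most $K^j$ sublists with at most $j$ terms have a sum within $B\eta$ of $x$.*

Sublists are distinguished by the positions of their terms.

*Proof.* Let $a$ be the largest term of such a sublist, assumed nonempty. Its sum lies in $[a,\ell La]$. Since $\eta\le a$, we get $x\le(\ell L+B)a$ and $a\le x+B\eta$. Setting $a_0=\max\{\eta,\,x/(\ell L+B)\}$, we conclude that
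$$a\in[a_0,(\ell L+2B)a_0].$$
Because $\ln(1/z)\ge1/L$, this interval contains at most $K-1:=\ell\,(1+L\ln(\ell L+2B))$ terms of the list. Removing $a$ leaves a sublist with at most $j-1$ terms whose sum is within $B\eta$ of $x-a$. By induction on $j$, the count is at most $1+(K-1)K^{j-1}\le K^j$. $\blacksquare$

We now prove the proposition. The map $q\mapsto1/(1+q)$ is decreasing and bi-Lipschitz, and separated parameters are dense. So it suffices to prove the following statement.

> Let $\lambda_*\in(1/2,p)$ be separated, and suppose $\lambda_*^\gamma<p$. On every open interval $V$ containing $\lambda_*$, the quotients $(F(\lambda')-F(\lambda))/(\lambda'-\lambda)^\gamma$ with $\lambda<\lambda'$ are unbounded above and below.

**Step 1: Constants.** Fix $\bar\lambda\in(\lambda_*,1)$ with $\bar\lambda^\gamma<p$, and shrink $V$ so that $V\subseteq(1/2,\bar\lambda)$. Let $L=1+1/(1-\bar\lambda)$, and let $d_{\min}$ be the smallest nonzero digit. Take $K$ from Lemma 4 with this $L$, with $B=3L/d_{\min}$, and with $\ell=|\mathcal D|$.

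Fix $r\in(\lambda_*,p)$, and put
$$\theta=\frac{\mathbb P[d_0=1]}{p}\in(0,1),\qquad\rho=\frac{(1-p)r}{p(1-r)}\in(0,1).$$
Choose positive integers $k$ and $R$, and then $\epsilon>0$, in that order, so that
$$\rho^k\le\frac\theta4,\qquad R>K^{2k+1},\qquad p^R\le\frac\theta4,\qquad p^4\theta^{1/R}>\bar\lambda^{4\gamma},\qquad e^{5\epsilon R}=2.\tag{1}$$
These choices imply $pe^\epsilon<1$.

Since $\ln r/\ln\lambda_*<1$, we can apply Lemma 2 to $\mathbb P_r$ with an exponent $\gamma_0$ satisfying $\lambda_*^{\gamma_0}<re^\epsilon$. Shrink $V$ so that the lemma's conclusion holds on $V$, and so that $\lambda^{\gamma_0}\le re^\epsilon$ on $V$.

Let $\nu_n(d)$ count the nonzero digits among $d_0,\dots,d_{n-1}$. We claim that for every $A>0$ there is $C_A$ such that
$$\mathbb P\big[|g_d(\lambda)|\le A\lambda^n,\ \nu_n(d)\ge j\big]\le C_A(pe^\epsilon)^n\rho^j\qquad(\lambda\in V,\ n,j\ge0).\tag{2}$$
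Indeed, a word of length $n$ with at least $j$ nonzero digits is at most $(p/r)^n\rho^j$ times as likely under $\mathbb P$ as under $\mathbb P_r$. If one continuation of the word has $|g_d(\lambda)|\le A\lambda^n$, then all continuations have $|g_d(\lambda)|\le(A+L)\lambda^n$. By Lemma 2, such words have total $\mathbb P_r$-probability at most $C(A+L)^{\gamma_0}(re^\epsilon)^n$. This proves (2).

**Step 2: Candidate intervals.** Take $z\in V$ and $u$ from Lemma 3, with $\tau=g_u'(z)$ of either sign. Define
$$G_d(y)=g_d(z+y/\tau).$$
Let $m$ be a large integer and $N=Rm$. From now on, constants in $O(\cdot)$ may depend on everything fixed so far. They do not depend on $m$, on $d$, or on the set $E$ introduced next.

For each $m$-element set $E\subseteq\{3N,\dots,4N-1\}$, let
$$y_E=\sum_{i\in E}z^i,\qquad y^\pm=y_E\pm Lz^{4N},\qquad\lambda^\pm=z+y^\pm/\tau.$$
Then $y^\pm=O(z^{3N})$. So, for large $m$, we have $\lambda^\pm\in V$. Also $(\lambda/z)^n\in[1/2,2]$ for all $n\le5N$ and all $\lambda$ between $z$ and $\lambda^\pm$.

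The *head* of $d$ is the sequence $h$ obtained by setting $d_i=0$ for all $i\ge3N$. Put $\beta_h=-G_h'(0)$, so that $\beta_h=O(1)$. Between $z$ and $\lambda^\pm$, the second derivative of $g_h$ is $O(1)$, and the derivative of $\sum_{i\ge3N}d_i\lambda^i$ is $O(Nz^{3N})$. Therefore
$$G_d(y^\pm)=g_h(z)-\beta_hy^\pm-\sum_{i\ge3N}d_iz^i+O(Nz^{6N}).\tag{3}$$

**Step 3: Realizations that switch to correct learning.** Suppose $d$ has head $u$, and $d_i=\mathbf 1\{i\in E\}$ for $3N\le i<4N$. Since $g_u(z)=0$ and $\beta_u=-1$, equation (3) gives
$$G_d(y^\pm)=\pm Lz^{4N}-\sum_{i\ge4N}d_iz^i+O(Nz^{6N}).$$
The sum lies in $[0,(L-1)z^{4N}]$. So, for large $m$, we have $G_d(y^-)<0<G_d(y^+)$. These sequences have total probability $\theta^{|u|}p^{4N}\theta^m$, where $|u|$ is the number of ones in $u$.

Say that $d$ *opposes* $E$ if $G_d(y^-)\ge0>G_d(y^+)$. We have shown that
$$F(\lambda^-)-F(\lambda^+)\ge\theta^{|u|}p^{4N}\theta^m-\mathbb P[d\text{ opposes }E].\tag{4}$$

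**Step 4: Two kinds of opposition are unlikely.** If $d$ opposes $E$, then (3) gives
$$0\le G_d(y^-)\le G_d(y^-)-G_d(y^+)=2L\beta_hz^{4N}+O(Nz^{6N}).\tag{5}$$
When $\beta_h>z^N$, let $n_h$ be the integer with
$$z^{n_h}\le\beta_hz^{4N}<z^{n_h-1}.$$
Then $4N-O(1)\le n_h\le5N$, and the error terms in (3) and (5) are uniformly $o(\beta_hz^{4N})$. We divide the opposing sequences into three types.

*Type I: $\beta_h\le z^N$.* By (5), $|g_d(\lambda^-)|=O(z^{5N})$. Apply (2) with $n=5N$ and $j=0$, and then use (1). These sequences have probability
$$O\big((pe^\epsilon)^{5N}\big)=O\big(p^{4N}(\theta/2)^m\big).$$

*Type II: $\beta_h>z^N$ and $\nu_{n_h}(d)>km$.* By (5), $|g_d(\lambda^-)|=O(z^{n_h})$. Apply (2) for each possible value of $n_h$, and sum the resulting geometric series. These sequences have probability
$$O\big((pe^\epsilon)^{4N}\rho^{km}\big)=O\big(p^{4N}(\theta/2)^m\big).$$

*Type III: $\beta_h>z^N$ and $\nu_{n_h}(d)\le km$.* We eliminate these by the choice of $E$.

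**Step 5: Some $E$ has no opposition of Type III.** Suppose $d$ opposes $E$ and is of Type III. Rearranging (3),
$$g_h(z)-\beta_hy_E-\sum_{3N\le i<n_h}d_iz^i=G_d(y^-)-L\beta_hz^{4N}+\sum_{i\ge n_h}d_iz^i+o(\beta_hz^{4N}).$$
The last sum lies in $[0,(L-1)\beta_hz^{4N}]$. Together with (5), this gives, for large $m$,
$$\Big|\,g_h(z)-\sum_{i\in E}\beta_hz^i-\sum_{3N\le i<n_h}d_iz^i\,\Big|\le3L\beta_hz^{4N}.\tag{6}$$

We first count the heads that can occur in (6), over all sets $E$. Such a head has at most $km$ nonzero digits, since $n_h\ge3N$ for large $m$. By (6), it satisfies $|g_h(z)|\le z^{3N-n_0}$ for a fixed integer $n_0\ge0$. With $n=3N-n_0$, it follows that
$$\Big|\frac1{2(1-z)}-\sum_{i<n}h_iz^i\Big|\le Lz^n.$$
Apply Lemma 4 to the list of terms $cz^i$, for $c\in\mathcal D\setminus\{0\}$ and $0\le i<n$, with $\eta=d_{\min}z^n$. There are at most $K^{km}$ possibilities for the first $n$ digits. Hence there are at most $|\mathcal D|^{n_0}K^{km}$ heads.

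Now fix one of these heads, which fixes $\beta_h$ and $n_h$. Form the list with terms
$$\beta_hz^i\quad(3N\le i<4N)\qquad\text{and}\qquad cz^i\quad(c\in\mathcal D\setminus\{0\},\ 3N\le i<n_h).$$
Because $\beta_h>0$, all terms are positive. They are all at least $\eta=d_{\min}\beta_hz^{4N}$. A solution of (6) of Type III gives a sublist with at most $(k+1)m$ terms whose sum is within $B\eta$ of $g_h(z)$. This sublist determines $E$. By Lemma 4, the head accounts for at most $K^{(k+1)m}$ sets $E$.

In total, at most $|\mathcal D|^{n_0}K^{(2k+1)m}$ sets $E$ face opposition of Type III. The number of available sets is $\binom Nm\ge R^m$. Since $R>K^{2k+1}$, for every large $m$ some $E$ faces none.

**Step 6: Conclusion.** For this $E$ and large $m$, inequality (4) and Step 4 give
$$F(\lambda^-)-F(\lambda^+)\ge\tfrac12\theta^{|u|}\big(p^4\theta^{1/R}\big)^N,\qquad\text{while}\qquad\lambda^+-\lambda^-=\frac{2Lz^{4N}}\tau.$$
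By (1), $p^4\theta^{1/R}>z^{4\gamma}$. So
$$\frac{F(\lambda^-)-F(\lambda^+)}{|\lambda^+-\lambda^-|^\gamma}\to\infty\qquad\text{as }m\to\infty.$$
Choosing $\tau>0$ gives decreases of $F$, and choosing $\tau<0$ gives increases. $\blacksquare$

### A.3 Proof of Proposition 2

Suppose $\lambda_*=1/(1+q)$ is separated, which holds for almost every $q$. Near $\lambda_*$, all the functions $g_d$ have a common Lipschitz constant $A$. Lemma 2 with $r=p$ gives, for $\lambda,\lambda'$ near $\lambda_*$,
$$|F(\lambda')-F(\lambda)|\le\mathbb P\big[|g_d(\lambda)|\le A|\lambda'-\lambda|\big]\le CA^\gamma|\lambda'-\lambda|^\gamma.\qquad\blacksquare$$

### A.4 Proof of Proposition 3

Define $d$, $g_d$, and $F$ as in Section A.2; these definitions do not require $p>1/2$. Discard the null event that $g_d$ vanishes identically. Fix $\bar\lambda\in(1/2,e^{-H})$ and $\epsilon>0$ with $\bar\lambda e^{H+\epsilon}<1$.

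For a Borel set $B\subseteq[1/2,\bar\lambda]$, let $\mu(B)$ be the expected number of zeros of $g_d$ in $B$, counted with multiplicity. By the Fact, $\mu$ is a finite measure. Moreover,
$$|F(\lambda')-F(\lambda)|\le\mu([\lambda,\lambda']).$$
A singular measure has derivative zero almost everywhere. So it suffices to show that $\mu$ is singular.

By the strong law of large numbers, almost every $d$ has the following property for some $n_0$: for all $n\ge n_0$, its first $n$ digits form a word of probability at least $e^{-n(H+\epsilon)}$. For each $n$, there are at most $e^{n(H+\epsilon)}$ such words.

Let $z\in(1/2,\bar\lambda)$ be a zero of such a $g_d$, with multiplicity $k$. There are an integer $\ell$ and an interval $I\subseteq(1/2,\bar\lambda)$ with rational endpoints such that $z\in I$ and $|g_d^{(k)}|\ge1/\ell$ on $I$. Let $Z$ be the set of all zeros obtained with given values of $(n_0,k,\ell,I)$.

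If $z,z'\in Z$ come from sequences $d,d'$ with the same first $n$ digits, the mean value theorem gives
$$\frac{|z-z'|}{\ell}\le\big|g_d^{(k-1)}(z')\big|=\big|g_d^{(k-1)}(z')-g_{d'}^{(k-1)}(z')\big|=O(n^k\bar\lambda^n).$$
So $Z$ is covered by at most $e^{n(H+\epsilon)}$ sets of diameter $O(n^k\bar\lambda^n)$. Letting $n\to\infty$ shows that $Z$ is Lebesgue-null. Countably many such sets, together with the two endpoints, carry $\mu$. Hence $\mu$ is singular. Letting $\bar\lambda\uparrow e^{-H}$ completes the proof. $\blacksquare$

### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, note that $1+Q$ is the positive root of $x^2-q_dx-(1+q_s)$. So $Q>q^*$ if and only if this polynomial is negative at $x=1/p$, which is the stated inequality. By Lemma 1, $Q$ is continuous and strictly monotone along each of the segments. The result follows from Proposition 1.

For Corollary 2, start with the binary signal alone, and take $n+1$ disjoint subintervals of $J$. By Proposition 1, we can choose a pair of link weights in each, so that $\xi$ strictly increases across the first pair, strictly decreases across the second, and so on.

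In state 1, the Gaussian signal adds an independent $\mathcal N(2/\sigma^2,4/\sigma^2)$ variable to each log signal. The sum has a smooth positive density. As $\sigma\to\infty$, the new $S(\lambda)$ converges in probability to the original one, which has no atoms. So the mislearning probabilities converge pointwise, and the $n+1$ strict inequalities persist for large $\sigma$. $\blacksquare$

### A.6 Proof of Proposition 4

Let $f$ be the density of $\tilde s_i$ in state 1. Since $\tilde s_i$ is a log-likelihood ratio, symmetry gives $f(x)=e^xf(-x)$. For a finite or infinite probability vector $w$, define
$$\mathcal A(w)=\mathbb P\Big[\sum_iw_i\tilde s_i>0\Big].$$

Say that a bounded continuous density $\phi$ *leans right* if
$$\phi(x)>\phi(-y)\qquad\text{whenever }-y<x\le y.$$
Equivalently, $\phi$ is strictly increasing on $(-\infty,0]$ and $\phi(y)>\phi(-y)$ for all $y>0$. A positive log-concave density with $\phi(y)>\phi(-y)$ for all $y>0$ leans right, by concavity of $\ln\phi$ on $[-y,y]$.

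**Lemma 5.** *Suppose the density $\phi$ of $X$ leans right, and $X$ is independent of the log signals. For any summable weights $w_i\ge0$, the density of $X+\sum_iw_i\tilde s_i$ leans right.*

*Proof.* Adding a constant $c\ge0$ to $X$ preserves the property, since $-y<x\le y$ implies $-(y+c)<x-c\le y+c$.

Adding an independent uniform variable on $[-t,t]$ also preserves it. The new density $\psi$ satisfies
$$2t\,\psi'(x)=\phi(x+t)-\phi(x-t)>0\qquad(x\le0),$$
$$2t\,[\psi(y)-\psi(-y)]=\int_{|y-t|}^{y+t}[\phi(v)-\phi(-v)]\,dv>0\qquad(y>0).$$
The defining inequalities are preserved under mixtures. So it suffices to show that the law of $\sum_iw_i\tilde s_i$ is a mixture of uniform laws on intervals, possibly degenerate, with nonnegative midpoints.

Each nonempty upper level set of $f$ at a positive level is a compact interval. Its midpoint is nonnegative, because $f(x)\ge f(-x)$ for $x\ge0$. We may therefore write $\tilde s_i=c_i+t_iU_i$, where the pairs $(c_i,t_i)$ are i.i.d. and nonnegative, and the $U_i$ are i.i.d. uniform on $[-1,1]$ and independent of them. Both $c_i$ and $t_i$ are integrable, since $\mathbb E[\,|\tilde s_i|\mid c_i,t_i]\ge\max\{c_i,t_i/2\}$.

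Condition on all the pairs $(c_i,t_i)$. The sum is then the constant $\sum_iw_ic_i\ge0$ plus $\sum_iw_it_iU_i$. Symmetric unimodal laws are closed under convolution and weak limits, and each is a mixture of centered uniform laws. These are classical results of Wintner and Khinchine; see Dharmadhikari and Joag-Dev (1988, Chapter 1). This gives the required mixture. $\blacksquare$

We now prove the proposition. Fix $i\ne j$, and hold $w_i+w_j>0$ and all other weights constant. We claim that $\mathcal A(w)$ is strictly decreasing in $c=w_i-w_j\ge0$.

Let $Y=(\tilde s_i+\tilde s_j)/2$ and $Z=(\tilde s_i-\tilde s_j)/2$. Then
$$\sum_kw_k\tilde s_k=W+cZ,\qquad\text{where }W=(w_i+w_j)Y+\sum_{k\ne i,j}w_k\tilde s_k.$$
Given $|Z|=t>0$, the sign of $Z$ is a fair coin independent of $W$. The conditional density of $Y$ is proportional to $f(y+t)f(y-t)$. This function is positive and log-concave, and its value at $y$ is $e^{2y}$ times its value at $-y$. So it leans right. By Lemma 5, the conditional density $\phi_t$ of $W$ also leans right.

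The conditional probability that $W+cZ>0$ is
$$\frac12\int_{ct}^\infty\phi_t+\frac12\int_{-ct}^\infty\phi_t.$$
Its derivative in $c$ is $\frac t2[\phi_t(-ct)-\phi_t(ct)]$, which is negative for $c>0$. Averaging over $t$ proves the claim.

If a finite vector $w$ majorizes $w'$, then $w'$ is obtained from $w$ by finitely many permutations and equalizing transfers between two coordinates (Hardy, Littlewood, and Pólya, 1952). Part 1 follows.

For part 2, let $\lambda<\lambda'$. Set $w_i=(1-\lambda)\lambda^{i-1}$ for $i\ge1$, and define $w'$ likewise from $\lambda'$. Obtain $\hat w$ from $w$ by moving weight $\delta$ from the first coordinate to the second, where
$$0<\delta<\min\{\lambda'-\lambda,\ (1-\lambda)^2/2\}.$$
The vector $\hat w$ is decreasing, and the claim gives $\mathcal A(w)<\mathcal A(\hat w)$.

Truncate $\hat w$ and $w'$ to their first $n$ coordinates, and renormalize. For $2\le k\le n$, the $k$th partial sum of the first vector is $(1-\lambda^k)/(1-\lambda^n)$. This expression is nonincreasing in $\lambda$, so it is at least the corresponding sum for the second vector. The same comparison holds for $k=1$ when $n$ is large, since $1-\lambda-\delta>1-\lambda'$. Thus the first truncated vector majorizes the second.

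Letting $n\to\infty$ gives $\mathcal A(\hat w)\le\mathcal A(w')$, because the limiting sums have densities. Hence $\mathcal A(w)<\mathcal A(w')$, and $\xi$ is strictly increasing. The statements about two groups follow from Lemma 1. $\blacksquare$

## References

Arieli, I., Y. Babichenko, and M. Mueller-Frank (2021): "Sequential Naive Learning," arXiv:2101.02897.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

Dasaratha, K., and K. He (2020): "Network Structure and Naive Sequential Learning," *Theoretical Economics*, 15, 415–444.

Dasaratha, K., and K. He (2021): "An Experiment on Network Density and Sequential Learning," *Games and Economic Behavior*, 128, 182–192.

Dharmadhikari, S., and K. Joag-Dev (1988): *Unimodality, Convexity, and Applications*, Academic Press.

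Erdős, P. (1939): "On a Family of Symmetric Bernoulli Convolutions," *American Journal of Mathematics*, 61, 974–976.

Eyster, E., and M. Rabin (2010): "Naïve Herding in Rich-Information Settings," *American Economic Journal: Microeconomics*, 2, 221–243.

Eyster, E., and M. Rabin (2014): "Extensive Imitation Is Irrational and Harmful," *Quarterly Journal of Economics*, 129, 1861–1898.

Fu, J. (2026): "Linear Response for Bernoulli Convolutions," arXiv:2604.20883.

Hardy, G. H., J. E. Littlewood, and G. Pólya (1952): *Inequalities*, 2nd ed., Cambridge University Press.

Hochman, M. (2014): "On Self-Similar Sets with Overlaps and Inverse Theorems for Entropy," *Annals of Mathematics*, 180, 773–822.

Jordan, T., P. Shmerkin, and B. Solomyak (2011): "Multifractal Structure of Bernoulli Convolutions," *Mathematical Proceedings of the Cambridge Philosophical Society*, 151, 521–539.

Proschan, F. (1965): "Peakedness of Distributions of Convex Combinations," *Annals of Mathematical Statistics*, 36, 1703–1706.

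Shmerkin, P. (2019): "On Furstenberg's Intersection Conjecture, Self-Similar Measures, and the $L^q$ Norms of Convolutions," *Annals of Mathematics*, 189, 319–391.

Solomyak, B. (1995): "On the Random Series $\sum\pm\lambda^n$ (an Erdős Problem)," *Annals of Mathematics*, 142, 611–625.
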